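# Solving Simulation-Based Games and Other Total Search Problems from Tables with Independent Errors

Claude

*Autonomous unpublished manuscript*

Existence theorems, such as those of Nash and Sperner, promise a solution for every input table. When the table comes from a simulation, some entries are wrong, and the usual guarantees for a computed solution require all of them to be accurate. Our first contribution is to show that this requirement is unnecessary. Suppose that every table over $k$ symbols has a solution certified by $w$ entries, and that entries are independently wrong with probability at most $p\le 1/2$. Then one observed table suffices to find a solution of the true table with failure probability $O(k^2w^2p)$, however many entries there are. For binary tables this order is optimal. Our second contribution concerns games with $m$ players, $K$ actions each, and payoffs in $[0,1]$. If payoff estimates are independent and each is off by more than $\gamma$ with probability at most $p$, we obtain a $(2\gamma+\alpha)$-Nash equilibrium with failure probability $O(m^2Kp/\alpha^4)$, where uniform approximation gives $mK^mp$. For fixed $m$, $\gamma=0$ and small $\alpha$, the threshold $p\asymp 1/K$ is optimal. Finally, we show that maximum-a-posteriori estimation with a flat prior can fail even at exponentially small error rates. Our results are statistical: the estimators are not computationally efficient.

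Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis; G.3 [**Probability and Statistics**]

General Terms: Theory, Economics

Additional Key Words and Phrases: Nash equilibrium, total search, persistent errors, selection bias

## 1. INTRODUCTION

An analyst who studies a game by simulation fills in a payoff table and then solves it. In a large table some entries will be badly wrong. A run may draw an outlier, a numerical routine may fail at a particular profile, or a record may be corrupted. Repetition does not always remove such errors, and it is not always available. How reliable must each entry be before the reported equilibrium can be trusted?

Suppose there are $m$ players with $K$ actions each, and each payoff estimate is inaccurate with probability at most $p$. Vorobeychik [2010, Lemma D.2] shows that the estimated regret of a pure profile *fixed in advance* is inaccurate with probability at most $m(K+1)p$, since only the payoffs of the profile and its unilateral deviations matter. The reported profile, however, is chosen after the table is seen, and it may look like an equilibrium precisely because of an error. The standard remedy is to require all $mK^m$ entries to be accurate.

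This cost is unavoidable if every empirical equilibrium is to be trusted. Let player 1 earn $1/2$ from one action and $0$ from the rest, and let the other players be indifferent. An error that turns any of player 1's $(K-1)K^{m-1}$ zeros into a one creates an empirical equilibrium with true regret $1/2$.

We show that the cost disappears if errors are independent and the analyst needs only one approximate equilibrium. For payoffs in $[0,1]$, a fixed number of players and a fixed accuracy, there is an estimator whose failure probability is $O(Kp)$. This is the order of the bound for a fixed profile, and it cannot be improved when high accuracy is required. The table may thus contain on the order of $K^{m-1}$ arbitrarily large errors, in unknown places.

The reason has little to do with games. We use only that *every* table has a solution, and that the validity of this solution rests on entries of small total weight. Our main theorem holds for every finite search problem with these two properties. It implies, for example, that a fully colored cell of a Sperner coloring can be found when colors are independently wrong at a small constant rate, which depends on the dimension but not on the triangulation.

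The estimator samples from a posterior-like distribution. Its prior is the stationary distribution of a random walk on tables that keeps altering the entries on which the current solution rests. Under this prior, for every data set, those entries are unlikely to disagree with the data. A flat prior does not suffice: the resulting maximum-a-posteriori (MAP) estimator can be confidently wrong.

## 2. RELATED WORK

### 2.1 Statistical Analysis of Simulation-Based Games

Vorobeychik [2010] proves consistency of empirical equilibria, derives bounds on the regret of a given profile, and proposes the MAP estimator. Later finite-sample guarantees approximate the whole table uniformly [Tuyls et al. 2018; Areyan Viqueira et al. 2019; Cousins et al. 2022], or sample adaptively until entries are accurate or demonstrably irrelevant [Mishra et al. 2022]. Wellman et al. [2024] survey this work. These methods control all empirical equilibria at once, so the example above limits them to error rates of order $K^{-m}$. Our conclusion concerns a single profile and holds at rates of order $1/K$.

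### 2.2 Total Search, Noise, and Selection

Total search problems were introduced by Megiddo and Papadimitriou [1991], and their certificates were studied in the decision tree model by Lovász et al. [1995]. Our weighted certificates are a variant of randomized, or fractional, certificates [Aaronson 2008]. Computation with noisy inputs has been studied both when queries can be repeated [Feige et al. 1994] and when errors persist [Braverman and Mossel 2008]. We know of no earlier bound for general total search problems under persistent errors that is independent of the input length.

Our proof draws on several known ideas. The sampling rule is an exponential mechanism [McSherry and Talwar 2007], and Dwork et al. [2015] and Bassily et al. [2016] showed that the stability of such rules limits selection bias. The usual accuracy bound for this mechanism depends on the number of candidates, and our choice of prior removes that dependence. The walk defining the prior resembles the satisfiability algorithms of Papadimitriou [1991] and Schöning [1999], run on an unsatisfiable formula. Using a fixed point to satisfy a whole family of tests at once recalls the neutral measures of Levin [1976] and the stationary distributions of Blum and Mansour [2007].

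## 3. GAMES, SEARCH PROBLEMS, AND FAULTY TABLES

A game has $m\ge2$ players, each with a set $A_i$ of $K\ge2$ actions, and payoffs $u_i:A\to[0,1]$, where $A=\prod_iA_i$. For a mixed profile $s$, we write $s(a)$ and $s_{-i}(a_{-i})$ for the probabilities of $a$ and $a_{-i}$. The *regret* of $s$ is
$$\epsilon(s)=\max_i\max_{b\in A_i}\,[u_i(b,s_{-i})-u_i(s)],$$
and $s$ is an $\alpha$-Nash equilibrium if $\epsilon(s)\le\alpha$. The analyst observes a real estimate $\hat u_i(a)$ of every payoff.

DEFINITION 3.1. *Payoff estimates have* tolerance $\gamma\ge0$ *and* error rate $p$ *if, for every $i$ and $a$, almost surely*
$$\Pr\{|\hat u_i(a)-u_i(a)|>\gamma \mid \text{all other estimates}\}\le p .$$

For independent estimates this is a bound on each marginal tail. The estimates may be biased, and nothing is assumed about the size of an error. Throughout, $p<1$.

We now turn to the general setting. Let $E$ be a set of $N$ *entries* and let $\Sigma$ be an ordered set of $k\ge2$ symbols. A *table* is an element of $\Sigma^E$. A *search problem* assigns to each table $x$ a set $R(x)$ of solutions.

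DEFINITION 3.2. *Let $W_+,W_-\ge1$. A search problem is* $(W_+,W_-)$-certified *if for every table $z$ there are an answer $o(z)$ and weights $w_e^+(z),w_e^-(z)\ge0$ such that*
$$\sum_e w_e^+(z)\le W_+,\qquad \sum_e w_e^-(z)\le W_-,$$
*and $o(z)\in R(x)$ for every table $x$ satisfying*
$$\Delta_z(x):=\sum_{e:\,x_e>z_e}w_e^+(z)+\sum_{e:\,x_e<z_e}w_e^-(z)<1 .$$

Taking $x=z$ shows that such a problem is *total*: every table has a solution.

REMARK 3.3. *Suppose that every table has a solution and a set of at most $w$ entries such that the solution stays valid while those entries are unchanged. Giving these entries weight one shows that the problem is $(w,w)$-certified. We separate the two directions because an equilibrium can be upset by raising any of many deviation payoffs, but only by lowering the payoffs that are actually received.*

DEFINITION 3.4. *Let $G=\prod_eG_e$, where each $G_e\subseteq\Sigma$ is a nonempty set of accurate readings. A random table $Y$ has* error rate $p$ *relative to $G$ if $\Pr\{Y_e\notin G_e\mid Y_{-e}\}\le p$ almost surely for every $e$. We write $F=\{e:Y_e\notin G_e\}$ for the set of errors.*

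The basic case is $G=\{x\}$, where $x$ is the true table. An *estimator* is a possibly randomized function of $Y$. It has no access to $G$ or $F$.

## 4. ESTIMATION WITH A STATIONARY PRIOR

For $\lambda_+,\lambda_-\in(0,1]$ and a probability distribution $\nu$ on tables, define
$$L_y(z)=\lambda_+^{|\{e:\,y_e>z_e\}|}\,\lambda_-^{|\{e:\,y_e<z_e\}|},\qquad Q_y(z)=\frac{\nu(z)L_y(z)}{\sum_{z'}\nu(z')L_y(z')}.$$
We think of $Q_y$ as a posterior given data $y$, although $L_y$ need not be the likelihood of the actual noise.

Given rates $r(z,z')\ge0$ for $z\ne z'$, we call $\nu$ *stationary* if
$$\sum_z\nu(z)r(z,z')=\nu(z')\sum_{z''}r(z',z'')\quad\text{for all }z'. \tag{1}$$
Every finite continuous-time Markov chain has such a distribution. We need neither uniqueness nor full support.

LEMMA 4.1. *If $\nu$ is stationary, then for every table $y$,*
$$\sum_zQ_y(z)\sum_{z'}r(z,z')\frac{L_y(z')}{L_y(z)}=\sum_zQ_y(z)\sum_{z'}r(z,z').$$

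PROOF. Multiply (1) by $L_y(z')$, sum over $z'$, and divide by $\sum_z\nu(z)L_y(z)$. □

The next lemma holds for any prior. It compares the outcomes in which an entry is wrong with those in which it is right.

LEMMA 4.2. *Let $Y$ have error rate $p$. For every entry $e$, table $z$, and nonnegative function $h$ of $Y_{-e}$,*
$$\mathbb E\big[h\,\mathbf 1\{e\in F\}\,Q_Y(z)\big]\le\frac{p}{(1-p)\lambda_+\lambda_-}\;\mathbb E\big[h\,\mathbf 1\{e\notin F\}\,Q_Y(z)\big].$$

PROOF. Let $y$ and $y'$ differ only at $e$, with $y_e<y'_e$. The ratio $L_y(z)/L_{y'}(z)$ is $1/\lambda_+$ if $z_e=y_e$, is $\lambda_-/\lambda_+$ if $y_e<z_e<y'_e$, is $\lambda_-$ if $z_e=y'_e$, and is $1$ otherwise. It always lies in $[\lambda_-,1/\lambda_+]$, and hence so does the ratio of the normalizing sums. Changing one entry of $y$ therefore changes $Q_y(z)$ by a factor of at most $1/(\lambda_+\lambda_-)$.

Now condition on $Y_{-e}$, and let $q$ be the least value of $Q_Y(z)$ as $Y_e$ ranges over $G_e$. The conditional expectation of $\mathbf 1\{e\in F\}Q_Y(z)$ is at most $pq/(\lambda_+\lambda_-)$. That of $\mathbf 1\{e\notin F\}Q_Y(z)$ is at least $(1-p)q$. Multiply by $h$ and take expectations. □

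We can now define the estimator for a $(W_+,W_-)$-certified problem. Put
$$\lambda_\pm=\frac1{8(k-1)W_\pm}.$$
Let $r(z,z')=\lambda_+w_e^+(z)$ if $z'$ arises from $z$ by raising the single entry $e$ to any higher symbol. Let $r(z,z')=\lambda_-w_e^-(z)$ if it arises by lowering $e$. All other rates are zero. The *stationary-prior estimator* proceeds as follows:

(1) Before seeing the data, choose a stationary distribution $\nu$ for these rates.

(2) Given $Y$, draw a table $Z$ from $Q_Y$, conditioned on $\Delta_Z(Y)\le1/2$.

(3) Report $o(Z)$.

The following lemma shows that step (2) is well defined.

LEMMA 4.3. *For every table $y$, we have $\sum_zQ_y(z)\Delta_z(y)\le1/4$. In particular, $Q_y\{z:\Delta_z(y)\le1/2\}\ge1/2$.*

PROOF. On the left side of Lemma 4.1, keep only the moves that replace some $z_e\neq y_e$ by $y_e$. If $y_e>z_e$, this move has rate $\lambda_+w_e^+(z)$ and multiplies $L_y$ by $1/\lambda_+$, so it contributes $w_e^+(z)$. If $y_e<z_e$, it likewise contributes $w_e^-(z)$. The inner sum on the left is thus at least $\Delta_z(y)$. The inner sum on the right is at most $(k-1)(\lambda_+W_++\lambda_-W_-)=1/4$. The second claim is Markov's inequality. □

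Totality is used here. The walk may visit tables that bear no resemblance to the true one, and each of them must supply a certificate.

## 5. ERROR BOUNDS FOR TOTAL SEARCH PROBLEMS

Our main result is a bound in which the number of entries does not appear.

THEOREM 5.1. *Let $R$ be a $(W_+,W_-)$-certified search problem over $k$ symbols, and let $Y$ have error rate $p$ relative to $G$. With probability at least*
$$1-64(k-1)^2\,W_+W_-\,\frac{p}{1-p},$$
*the stationary-prior estimator reports a solution of some table $x\in G$. In particular, if $G=\{x\}$, it reports a solution of the true table. The estimator does not depend on $p$, and its answer always lies in $R(Y)$.*

PROOF. The last claim holds because $\Delta_Z(Y)\le1/2$. For the first, write $\Delta_z(x)=\sum_e\Delta_{z,e}(x_e)$ as a sum of contributions of entries, and define
$$g_e(z)=\min_{t\in G_e}\Delta_{z,e}(t),\qquad V(Y,z)=\sum_{e\in F}g_e(z).$$
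Given $Y$ and $Z$, form $x\in G$ by keeping $Y_e$ for $e\notin F$ and using a minimizer in the definition of $g_e(Z)$ for $e\in F$. Then
$$\Delta_Z(x)\le\Delta_Z(Y)+V(Y,Z)\le\tfrac12+V(Y,Z).$$
Hence $o(Z)\in R(x)$ unless $V(Y,Z)\ge1/2$.

Let $\kappa=p/((1-p)\lambda_+\lambda_-)$. If $e\notin F$, then $g_e(z)\le\Delta_{z,e}(Y_e)$. Lemmas 4.2 and 4.3 therefore give
$$\begin{aligned}
\mathbb E\sum_zQ_Y(z)V(Y,z)&=\sum_{e,z}g_e(z)\,\mathbb E[\mathbf 1\{e\in F\}Q_Y(z)]\\
&\le\kappa\sum_{e,z}g_e(z)\,\mathbb E[\mathbf 1\{e\notin F\}Q_Y(z)]\\
&\le\kappa\,\mathbb E\sum_zQ_Y(z)\Delta_z(Y)\le\frac\kappa4 .
\end{aligned}$$
By Lemma 4.3, the law of $Z$ given $Y$ is at most $2Q_Y$ pointwise. Thus $\mathbb E\,V(Y,Z)\le\kappa/2$, and Markov's inequality yields $\Pr\{V(Y,Z)\ge1/2\}\le\kappa$. This is the stated bound. □

We give two examples in which the solution is recovered exactly.

COROLLARY 5.2. *Suppose that the true table is observed with error rate $p$.*

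*(a) If the table is a Sperner coloring of any triangulation of the $n$-simplex, a fully colored cell can be found with failure probability at most $64n^2(n+1)^2p/(1-p)$.*

*(b) If the table lists a best response in $\{0,1\}$ for every player $i$ and every $a_{-i}$ in a two-action game, and these responses are nondecreasing in $a_{-i}$, a pure Nash equilibrium can be found with failure probability at most $64m^2p/(1-p)$.*

PROOF. (a) Interpret an arbitrary table as a Sperner coloring by replacing any color that is inadmissible at its vertex with a fixed admissible one. Sperner's lemma supplies a fully colored cell, which is certified by its $n+1$ vertices. Here $k=n+1$.

(b) Allow the answer "not monotone" for tables that are not monotone. It is certified by two entries. A monotone table has a fixed profile by Tarski's theorem, and this is certified by $m$ entries. The only solutions of the true table are its fixed profiles, which are equilibria. In both cases apply Remark 3.3 and Theorem 5.1. □

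A certificate fixed in advance fails with probability at most $(W_++W_-)p$. Selection replaces the sum by a product, and this loss is necessary in general.

THEOREM 5.3. *For all integers $W_+\ge1$ and $W_-\ge2$, there is a binary $(W_+,W_-)$-certified problem with the following property. Every estimator fails, for some true table and independent errors of rate $p$, with probability at least*
$$\tfrac12\big(1-(1-p)^{W_+(W_--1)}\big).$$
*This is of order $\min\{1,W_+W_-p\}$.*

PROOF. A table is a binary matrix with $W_+$ columns and $W_-$ rows. A solution is either a column of ones or a choice of one zero in each column. In the first case put $w_e^-=1$ on that column, and in the second put $w_e^+=1$ on the chosen zeros.

Let the true table have one zero in each column, placed uniformly and independently. Let each one be read as zero independently with probability $p$. Given the observations, the true zero of a column is uniform among its observed zeros. Conditional on at least one error, any estimator therefore fails with probability at least $1/2$. Some true table attains at least the average failure probability. □

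REMARK 5.4. *Totality cannot be replaced by a promise that the true table has a solution. If a column of length $N$ is promised to contain one zero, that zero is certified by a single entry. By the same argument, locating it fails with probability at least $\frac12(1-(1-p)^{N-1})$.*

## 6. PROBABILISTIC BOUNDS ON ESTIMATED EQUILIBRIA

### 6.1 A Distribution-Free Bound

A mixed equilibrium can depend on every payoff in the game. It nevertheless has a weighted certificate in which only one of the two totals grows with $K$.

THEOREM 6.1. *For every $\alpha\in(0,1]$ there is an estimator $\hat s$, depending only on $m$, $K$ and $\alpha$, with the following property. For every game with payoffs in $[0,1]$, and all payoff estimates with tolerance $\gamma$ and error rate $p$,*
$$\Pr\{\epsilon(\hat s)>2\gamma+\alpha\}\le\frac{2304\,m^2K}{\alpha^4}\cdot\frac p{1-p}.$$

PROOF. Let $\ell=\lceil2/\alpha\rceil\le3/\alpha$ and $\Sigma=\{0,1/\ell,\dots,1\}$, so that $k-1=\ell$. The entries are the pairs $(i,a)$, and a table is a game. Let $R(x)$ be the set of $(\alpha/2)$-Nash equilibria of $x$. For each table $z$, let $o(z)=s$ be an exact equilibrium of $z$ [Nash 1951], and put
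$$w^+_{(i,a)}(z)=\frac2\alpha\,s_{-i}(a_{-i}),\qquad w^-_{(i,a)}(z)=\frac2\alpha\,s(a).$$
For any table $x$, player $i$ and action $b$, we have $z_i(b,s_{-i})\le z_i(s)$, and corresponding entries of $x$ and $z$ differ by at most one. Therefore
$$x_i(b,s_{-i})-x_i(s)\le\sum_{\substack{a:\ a_i=b\\ x_i(a)>z_i(a)}}s_{-i}(a_{-i})+\sum_{a:\ x_i(a)<z_i(a)}s(a)\le\frac\alpha2\,\Delta_z(x).$$
The problem is thus certified with $W_+=2mK/\alpha$ and $W_-=2m/\alpha$.

Obtain $Y$ by rounding each estimate to a nearest element of $\Sigma$. Let $G_{(i,a)}$ consist of the symbols within $\gamma+\alpha/4$ of $u_i(a)$. An estimate within $\gamma$ of $u_i(a)$ rounds into this set, so $Y$ has error rate $p$ relative to $G$. An $(\alpha/2)$-Nash equilibrium of any $x\in G$ has true regret at most $\alpha/2+2(\gamma+\alpha/4)=2\gamma+\alpha$. The result follows from Theorem 5.1, since $64\ell^2W_+W_-\le2304\,m^2K/\alpha^4$. □

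### 6.2 The Threshold Error Rate

We next show that the linear dependence on $Kp$ is correct. Let $\alpha_m\in(0,1)$ be the solution of $\alpha=(1-\alpha)^{m-1}$.

THEOREM 6.2. *Let $0<\alpha<\alpha_m$, $p>0$, and $\rho=1-\alpha(1-\alpha)^{-(m-1)}>0$. For every estimator, the worst case over games and independent estimates with tolerance $0$ and error rate $p$ satisfies*
$$\Pr\{\epsilon(\hat s)>\alpha\}\ge1-\frac1{\rho Kp}.$$
*If $\alpha\le1/(4m)$, the worst-case probability is also at least $\frac12(1-(1-p)^{K-1})$.*

PROOF. Each player $i\ge2$ earns $1$ from action 1 and $0$ from every other action. Player 1 earns $1$ at the profile $(b,1,\dots,1)$ and $0$ elsewhere, where $b$ is uniformly random. In an $\alpha$-Nash equilibrium, each $i\ge2$ has $s_i(1)\ge1-\alpha$. Player 1's regret is then at least $(1-\alpha)^{m-1}(1-s_1(b))$, which forces $s_1(b)\ge\rho$.

Let each payoff $u_1(b',1,\dots,1)$ with $b'\ne b$ be read as $1$ independently with probability $p$, and let all other readings be correct. Given the data, $b$ is uniform on the set $O$ of actions whose payoff is read as $1$. At most $1/\rho$ actions receive probability $\rho$ or more. Since $|O|-1$ is binomial with parameters $K-1$ and $p$, the success probability is at most
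$$\frac1\rho\,\mathbb E\frac1{|O|}=\frac{1-(1-p)^K}{\rho Kp}.$$
If $\alpha\le1/(4m)$, then $\rho>1/2$ and only one action can receive probability $\rho$. The conditional failure probability is then at least $1/2$ whenever $|O|\ge2$. □

Above the threshold, one can still dilute errors by making the players tremble, in the manner of Selten [1975]. Clip the estimates to $[0,1]$. An *$\eta$-trembling estimate* is an equilibrium of the clipped game in which every player must put probability at least $\eta/K$ on each action.

THEOREM 6.3. *Let the estimates have tolerance $\gamma$ and error rate $p$. Let $\eta\in(0,1)$ and $\tau>0$, and let $t\ge1$ be an integer. With probability at least $1-m(K+1)^m\exp(-2\tau^2K^t)$, every $\eta$-trembling estimate satisfies*
$$\epsilon(\hat s)\le2\gamma+\eta+2\big(p+\tau+\Pr\{\mathrm{Bin}(m-1,\eta)<t\}\big).$$

We prove this in Appendix A. Together, the three theorems show that the attainable regret jumps at $p\asymp1/K$.

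COROLLARY 6.4. *Fix $m$ and $\gamma=0$, and let $K\to\infty$ and $p\to0$.*

*(a) If $Kp\to0$, some estimator has regret tending to zero in probability, uniformly over games and error distributions.*

*(b) If $Kp\to\infty$ and $\alpha<\alpha_m$, every estimator has regret above $\alpha$ with worst-case probability tending to one. On the other hand, regret at most $\frac{\ln m}{m-1}+\frac2m+o(1)$ is attainable with probability tending to one.*

PROOF. For (a), let $\alpha\to0$ slowly enough in Theorem 6.1. The lower bound in (b) is Theorem 6.2. For the upper bound, apply Theorem 6.3 with $t=1$, $\tau=K^{-1/4}$ and $\eta=\ln m/(m-1)$, and note that $(1-\eta)^{m-1}\le1/m$. □

The two levels in (b) are both asymptotic to $(\ln m)/m$ as $m$ grows. Trembling also removes the number of players from the admissible error rate.

COROLLARY 6.5. *For all $\alpha,\delta\in(0,1)$ there is $c>0$ such that, for all $m,K\ge2$, some estimator returns a $(2\gamma+\alpha)$-Nash equilibrium with probability at least $1-\delta$ whenever the estimates have tolerance $\gamma$ and error rate $p\le c/K$.*

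PROOF. Put $\eta=\tau=\alpha/7$ and $t=\lceil\eta(m-1)/2\rceil$, and require $c\le\eta$. The Chernoff bound gives $\Pr\{\mathrm{Bin}(m-1,\eta)<t\}\le e^{-\eta(m-1)/8}$. Since $2K^t\ge2^tK$, the failure probability in Theorem 6.3 is at most $\exp(K(2m-\eta^22^t))$. There is $m_0(\alpha,\delta)$ such that, for $m\ge m_0$ and all $K$, these two quantities are at most $\eta$ and $\delta$. The regret bound is then $2\gamma+7\eta$. For $m<m_0$, use Theorem 6.1 and take $c$ small enough. □

### 6.3 Extension to Errors Shared by All Players

One simulation run often produces the payoffs of all players at a profile, so that one faulty run spoils them together. Say that the estimates have *profile error rate* $p$ if, for every $a$,
$$\Pr\{\max_i|\hat u_i(a)-u_i(a)|>\gamma\mid\text{estimates at all other profiles}\}\le p .$$

THEOREM 6.6. *Corollary 6.5 holds for profile error rates if $c/K$ is replaced by $c/K^2$.*

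PROOF. Repeat the proof of Theorem 6.1 with the profiles as entries and the $(\ell+1)^m$ rounded payoff vectors, in any order, as symbols. Let $G_a$ be the set of vectors within $\gamma+\alpha/4$ of $u(a)$ in every coordinate, and put
$$w_a^+(z)=w_a^-(z)=\frac2\alpha\sum_i\big(s_{-i}(a_{-i})+s(a)\big).$$
The same inequality certifies the problem with $W_\pm=2m(K+1)/\alpha$. Theorem 5.1 bounds the failure probability by $C(m,\alpha)K^2p/(1-p)$. Theorem 6.3 also holds for profile error rates (see Appendix A), so the proof of Corollary 6.5 applies. □

### 6.4 Discussion

The bounds matter most when errors cannot be averaged away. If fresh light-tailed samples are available, $p$ falls exponentially with the number of runs, and a larger admissible rate saves only a logarithmic factor in the size of the table.

Three limitations should be noted. First, the prior is the stationary distribution of a chain with $k^N$ states, and we give no efficient way to sample from $Q_Y$. Second, our error condition permits some dependence, but not arbitrary common random numbers across profiles. Third, we do not claim optimal dependence on $k$, $\alpha$ or $m$. For profile errors, the threshold lies between the orders $K^{-2}$ and $K^{-1}$, and we leave its location open.

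## 7. MAP ESTIMATION AND THE FLAT PRIOR

Vorobeychik [2010] proposes, for symmetric games, to report the profile with the highest posterior probability of being an equilibrium under a flat prior and Gaussian noise. The same rule makes sense in any finite game. We show that in large games it can be misled by selection.

THEOREM 7.1. *There is a sequence of $m$-player games with two actions and payoffs in $\{0,1\}$ for which the following holds. Let every payoff be estimated by averaging $m$ runs with independent standard Gaussian noise. With probability tending to one, the flat-prior MAP estimate has regret $1$, although its posterior probability of being an equilibrium is $1-o(1)$.*

The proof is in Appendix B. These estimates have tolerance $\gamma$ and error rate $2e^{-m\gamma^2/2}$. For any fixed $\gamma,\alpha>0$, the estimator of Theorem 6.1 therefore succeeds on the same data with probability tending to one.

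Confidence computed with the observed table held fixed does still carry information. If *every* table admits an answer that is robust in this sense, then a valid estimator exists, even in the absence of small certificates.

DEFINITION 7.2. *Given a table $z$ and an answer $o$, call $D\subseteq E$* critical *if $o\notin R(x)$ for some table $x$ that agrees with $z$ outside $D$. For $q\in(0,1)$, a search problem is* $q$-stable *if every $z$ has an answer $o(z)$ for which a random set, containing each entry independently with probability $q$, is critical with probability at most $1/2$.*

THEOREM 7.3. *There is a universal constant $C$ such that, for every $q$-stable problem with $N\ge2$ entries and $k$ symbols and every $p\in(0,1/2]$, some estimator has the following property. For every true table observed with error rate $p$, it fails with probability at most $Ck\sqrt p\,(\ln N)/q$.*

The proof, in Appendix C, combines the stationary prior with the theorem of Park and Pham [2024].

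## 8. CONCLUSION

A solution chosen from a large simulated table need not inherit the unreliability of the table as a whole. If every table has a solution with a small certificate, and errors are independent, then some selection rule has a failure probability governed only by the certificates, the alphabet and the error rate. For approximate Nash equilibria of games with bounded payoffs, an error rate of order $1/K$ is admissible for any number of players. This order is optimal for a fixed number of players and high accuracy. The main open question is for which problems these guarantees can be attained efficiently.

## Appendix

### A. PROOF OF THEOREM 6.3

An $\eta$-trembling estimate exists by Nash's theorem, applied to the game in which each chosen action is replaced by a uniform one with probability $\eta$. In such a profile $s$, each player puts mass at least $1-\eta$ on best responses in the clipped game. Its regret in that game is thus at most $\eta$. Clipping does not increase any error, and we write $\hat u$ for the clipped estimates.

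A *slice* is the set of payoffs of a player $i$ obtained by letting the actions of a set $J$ of other players vary and fixing all remaining actions. There are at most $m(K+1)^m$ slices. List the $K^{|J|}$ entries of a slice in any order. Under either the error rate or the profile error rate condition, each is off by more than $\gamma$ with probability at most $p$ given the earlier ones. By the Azuma–Hoeffding inequality, the fraction of such entries exceeds $p+\tau$ with probability at most $\exp(-2\tau^2K^{|J|})$. With the probability stated in the theorem, this happens in no slice with $|J|\ge t$.

On that event, fix $i$ and $b\in A_i$. Condition on the set $J$ of opponents who tremble and on the actions of the remaining opponents. The resulting profile is uniform on a slice, and $|J|$ has law $\mathrm{Bin}(m-1,\eta)$. All errors have size at most one, so
$$|u_i(b,s_{-i})-\hat u_i(b,s_{-i})|\le\gamma+p+\tau+\Pr\{\mathrm{Bin}(m-1,\eta)<t\}.$$
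The true regret exceeds the regret in the clipped game by at most twice this amount. □

### B. PROOF OF THEOREM 7.1

Let the actions be $0$ and $1$, and let $u_1(a)=a_1$. For $i\ge2$, let $u_i(a)=1$ if $a_1=0$ and $a_2+\dots+a_m$ is even, and let $u_i(a)=0$ otherwise. Every pure profile with $a_1=0$ has regret $1$.

Under the flat prior, the payoffs are a posteriori independent and normal, with means $\hat u_i(a)$ and variance $1/m$. A profile that is not pure can be an equilibrium only if an exact indifference holds, so it has posterior probability zero. For a pure profile $a$, the posterior probability is
$$P(a)=\prod_i\Phi(T_i(a)),\qquad T_i(a)=\sqrt{m/2}\,\big(\hat u_i(a)-\hat u_i(1-a_i,a_{-i})\big),$$
where $\Phi$ is the standard normal distribution function. For fixed $a$, the $T_i(a)$ are independent normal variables with variance one.

If $a_1=1$, then $T_i(a)$ has mean zero for $i\ge2$, so the variables $-\ln\Phi(T_i(a))$ are independent standard exponentials. Hence
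$$\Pr\{P(a)\ge1/2\}\le\frac{(\ln2)^{m-1}}{(m-1)!}.$$
By a union bound over $2^{m-1}$ profiles, with probability tending to one all profiles with $a_1=1$ have $P(a)<1/2$.

Now consider the $2^{m-2}$ profiles with $a_1=0$ and even sum. Their variables $T_1(a)$ are independent with mean $-\sqrt{m/2}$. Each exceeds $\sqrt m/4$ with probability at least $1-\Phi(\sqrt m)=e^{-m/2-O(\ln m)}$. Since $\ln2>1/2$, with probability tending to one some such profile $a^*$ has $T_1(a^*)\ge\sqrt m/4$.

Select $a^*$ using only player 1's estimates. Then $T_2(a^*),\dots,T_m(a^*)$ remain normal with mean $\sqrt{m/2}$ and variance one, and all exceed $\sqrt m/4$ with probability tending to one. On these events, $P(a^*)\ge\Phi(\sqrt m/4)^m=1-o(1)$. The MAP estimate has at least this posterior probability, and so it has $a_1=0$. □

### C. PROOF OF THEOREM 7.3

We use the following form of the theorem of Park and Pham [2024].

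THEOREM C.1. *There is a universal constant $C_0$ with the following property. Let $\mathcal F$ be a family of subsets of an $N$-element set, $N\ge2$, that is closed under taking supersets. Suppose that a random set containing each element independently with probability $q$ lies in $\mathcal F$ with probability at most $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and*
$$\sum_{S\in\mathcal G}\theta_0^{|S|}\le\frac12,\qquad\text{where }\theta_0=\frac q{C_0\ln N}.$$

For each table $z$, apply this to the sets that are critical for $z$ and $o(z)$, and call the resulting family $\mathcal G(z)$. It does not contain the empty set. Write $D(y,z)$ for the set of entries at which $y$ and $z$ differ, and put
$$\lambda_+=\lambda_-=\lambda=\sqrt{p/(1-p)},\qquad\theta=2(k-1)\lambda.$$
If $\theta>\theta_0$, the claimed bound exceeds one for a suitable $C$, so assume $\theta\le\theta_0$.

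Let $r(z,z')=(2\lambda)^{|S|}$ if $S=D(z,z')$ belongs to $\mathcal G(z)$, and let the other rates be zero. Choose a stationary $\nu$. The estimator draws $Z$ from $Q_Y$ and reports $o(Z)$.

If $S\in\mathcal G(z)$ and $S\subseteq D(y,z)$, the move that copies $y$ onto $S$ multiplies $L_y$ by $\lambda^{-|S|}$. The total rate out of $z$ is $\sum_{S\in\mathcal G(z)}\theta^{|S|}\le\theta/(2\theta_0)$. Lemma 4.1 thus gives, for every $y$,
$$\sum_zQ_y(z)\sum_{\substack{S\in\mathcal G(z)\\S\subseteq D(y,z)}}2^{|S|}\le\frac\theta{2\theta_0}. \tag{2}$$

With this choice of $\lambda$, the factor in Lemma 4.2 equals one. Apply that lemma to the entries of $S$ in turn, each time taking $h$ to be the indicator that the earlier entries are correct. This yields
$$\mathbb E\,Q_Y(z)\le2^{|S|}\,\mathbb E\big[\mathbf 1\{S\cap F=\emptyset\}\,Q_Y(z)\big]. \tag{3}$$

Let $x$ be the true table. If $o(z)\notin R(x)$, then $D(x,z)$ is critical and contains some $S\in\mathcal G(z)$. If in addition $S\cap F=\emptyset$, then $S\subseteq D(Y,z)$. By (3) and then (2),
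$$\Pr\{o(Z)\notin R(x)\}\le\sum_z\sum_{\substack{S\in\mathcal G(z)\\S\subseteq D(x,z)}}\mathbb E\,Q_Y(z)\le\mathbb E\sum_zQ_Y(z)\sum_{\substack{S\in\mathcal G(z)\\S\subseteq D(Y,z)}}2^{|S|}\le\frac\theta{2\theta_0}.$$
Since $\lambda\le\sqrt{2p}$, this is at most $\sqrt2\,C_0\,k\sqrt p\,(\ln N)/q$. □
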